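# Optimal Expected Guarantees for Submodular Timeline Summarization with Fixed Daily Length and an Unknown Number of Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular timeline summarization (TLS) maximizes a monotone submodular function over timelines with at most $\ell$ dates and $k$ sentences per date. Martschat and Markert (2018) prove a performance guarantee of $1/(k+1)$ for a given $\ell$. We determine how far this can be improved when $\ell$ is not given, so that the system must output one ranked list of daily summaries which the reader may cut off anywhere. For fixed $k$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm whose first $\ell$ entries reach $1-1/e-\varepsilon$ of the optimum in expectation, for every $\ell$. The constant is optimal unless $\mathrm{NP}=\mathrm{RP}$. The result extends to all matroids, where it improves on the bound $1/2$ of the greedy ranking. We also prove that the expectation cannot be removed. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a list that reaches $1-1/e-1/(1000k^2)$ for all $\ell$ at once.

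## 1 Introduction

Readers of news timelines want very different amounts of detail. Martschat and Markert (2018) report five journalist-written timelines of the BP oil spill, with between 12 and 102 dates. Their framework for *timeline summarization* (TLS) takes the number of dates $\ell$ as an input, which their experiments read off the reference timeline. With $k$ sentences per date, their greedy algorithm has a performance guarantee of $1/(k+1)$.

In *multi-document summarization* (MDS) with a limit on the number of sentences, no such input is needed. Every prefix of the greedy ranking achieves $1-1/e\approx0.632$ of the optimum for its length (Nemhauser et al., 1978). In TLS, however, the right summary for a date depends on how many other dates are shown.

| Date | Candidate sentence | Weight of facts covered |
|---|---|---|
| Monday | A strike begins. | $1/2$ |
| Tuesday | Talks fail. | $1/2$ |
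| Friday | The week saw a strike and failed talks. | $1/2+1/2$ |
| Friday | The minister resigns. | $\varphi=(\sqrt5-1)/2$ |

*Table 1: A corpus with three facts. Each fact counts once, and $k=1$.*

Table 1 illustrates this. A ranking that uses Friday's recap achieves at most $1/(1+\varphi)=\varphi$ of the optimum for $\ell=3$. Any other ranking achieves at most $\varphi$ for $\ell=1$. Since $\varphi\approx0.618$, no ranking matches the MDS guarantee, whatever the running time.

We therefore ask: *How good can a timeline be if it is written before its number of dates is known?* Our contributions are as follows.

- For fixed $k$ and $\varepsilon$, we compute in polynomial time a random ranking that achieves $1-1/e-\varepsilon$ in expectation for every $\ell$ (Section 3). Unless $\mathrm{NP}=\mathrm{RP}$, this constant cannot be improved even when $\ell$ is known. The algorithm works for every matroid.
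- We obtain this from a random exchange process (Section 4) and a new method for scheduling its steps, which serves all prefixes together (Section 5).
- For every fixed $k$, we show that a single ranking that is good for all $\ell$ is strictly harder to find, unless $\mathrm{NP}=\mathrm{RP}$ (Section 6). For $k=1$, even the ratio $0.59$ is out of reach.

## 2 Ranked Timelines

### 2.1 Task Definition and Notation

Let $U$ be a set of dated sentences. The objective $f\colon2^U\to\mathbb R_{\ge0}$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is available through a value oracle. A *daily summary* is a nonempty set of at most $k$ sentences with the same date. We write $\mathrm{opt}_\ell$ for the largest value of a union of at most $\ell$ daily summaries with different dates.

**Definition 1.** A *ranked timeline* is a list of daily summaries with different dates. We denote the union of its first $\ell$ entries by $S_\ell$. An algorithm that outputs a ranked timeline has

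- *expected guarantee* $\rho$ if $\mathbb E f(S_\ell)\ge\rho\,\mathrm{opt}_\ell$ for every $\ell$;
- *uniform guarantee* $\rho$ if, with probability at least $1/2$, we have $f(S_\ell)\ge\rho\,\mathrm{opt}_\ell$ for all $\ell$ at once.

The order of the list expresses priority. The chosen dates can still be displayed chronologically.

### 2.2 Relation to MDS

If every date has one sentence, the constraint is just $|S|\le\ell$, as in MDS. Hence TLS inherits the following hardness result.

**Fact 1** (Feige, 1998). *For every $\zeta>0$, given a set system and an integer $K$, it is NP-hard to distinguish two cases: (yes) some $K$ sets cover the universe; (no) any $K$ sets cover at most a $1-1/e+\zeta$ fraction of it.*

So unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves a constant above $1-1/e$ in expectation, even for one given $\ell$.

## 3 Casting TLS as Matroid Ranking

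### 3.1 Problem Statement

Let $G$ be the set of all daily summaries, so $|G|\le|U|^k$. Call a subset of $G$ *independent* if its members have different dates. This defines a partition matroid, and $h(X)=f(\bigcup X)$ is monotone and submodular on $G$.

From now on we consider any matroid of rank $L$ on a set $G$, given by an independence oracle, and any monotone submodular $h$ with $h(\emptyset)=0$. Now $\mathrm{opt}_\ell$ is the largest value of an independent set of size at most $\ell$, and a *ranking* is an ordered independent set. We write $h(b\mid X)=h(X\cup\{b\})-h(X)$.

### 3.2 Performance Guarantees

The independent sets of size at most $\ell$ again form a matroid. Two baselines follow from known results. The greedy ranking of $G$ has uniform guarantee $1/2$ (Fisher et al., 1978). For one given $\ell$, the continuous greedy algorithm achieves $1-1/e$ (Calinescu et al., 2011), but its solutions for different $\ell$ are unrelated. Our main result obtains the larger constant from a ranking.

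**Theorem 1.** *For every matroid, every monotone submodular $h$ with $h(\emptyset)=0$ and every $\varepsilon\in(0,1/2)$, a randomized algorithm computes a ranking $(a_1,\dots,a_L)$ such that*
$$\mathbb E\,h(\{a_1,\dots,a_\ell\})\ge(1-1/e-\varepsilon)\,\mathrm{opt}_\ell\qquad\text{for all }\ell\le L.$$
*It uses $\mathrm{poly}(|G|)\cdot(L/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ operations and oracle calls.*

**Corollary 1.** *For every fixed $k$, the supremum of the expected guarantees of polynomial-time algorithms for ranked timelines is $1-1/e$, unless $\mathrm{NP}=\mathrm{RP}$.*

Sections 4 and 5 describe the algorithm. The proofs are in the supplementary material.

We delete elements that belong to no independent set. The case $\mathrm{opt}_1=0$ is trivial, so we scale $h$ to have $\mathrm{opt}_1=1$. All marginal gains then lie in $[0,1]$. We assume $\varepsilon\le1/20$ and prove the ratio $1-1/e-9\varepsilon$, which suffices. The parameters are
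$$\eta=\frac{\varepsilon}{4L},\qquad N=\Big\lceil\frac{2L^3}{\varepsilon^2\eta}\Big\rceil,\qquad\delta=\frac{1-2\varepsilon}{N},\qquad m=1+\big\lceil\log_{1+\varepsilon}(1/\varepsilon)\big\rceil .$$

## 4 Growing a Draft

### 4.1 Definition of Drafts

**Definition 2.** A *draft* $(A,x)$ consists of a list $A=(a_1,\dots,a_L)$ and a vector $x\in[\varepsilon,1]^L$. Each $a_p$ is either blank or an element of $G$. The non-blank entries are distinct and form an independent set.

Let $R$ be the random set that contains each non-blank $a_p$ independently with probability $x_p$. We define
$$F_j(A,x)=\mathbb E\,h(R\cap\{a_1,\dots,a_j\}),\qquad w(b)=\mathbb E\,h(b\mid R).$$
By monotonicity, $F_j$ is a lower bound on the value of the first $j$ entries. The *empty draft* has only blank entries and $x_p=\varepsilon$ for all $p$.

### 4.2 Proposals and Moves

We use two operations. They are a position-dependent version of the exchange process of Ganz Rozenman et al. (2026).

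**Propose$(r,\ell)$** is applied for $0\le r<\ell\le L$ to a draft that is blank after position $\ell$.

1. Estimate each $w(b)$ from $\lceil(2|G|/\eta)^2\rceil$ samples.
2. Let $X$ be the set of non-blank entries in the first $r$ positions. Among the sets $B\subseteq G\setminus X$ of size $\ell-r$ with $X\cup B$ independent, find one of largest estimated weight.
3. Number $B$ as $b_{r+1},\dots,b_\ell$ so that replacing any single $a_p$ by $b_p$ again gives a draft.

**Move$(Q)$** is then applied for a set $Q\subseteq\{r+1,\dots,\ell\}$. If $x_p+\delta>1$ for some $p\in Q$, the move is *skipped* and nothing changes. Otherwise:

1. Replace $x_p$ by $x'_p=x_p+\delta$ for all $p\in Q$.
2. Select at most one position, where $p\in Q$ is selected with probability $\delta/x'_p$. Replace the selected $a_p$ by $b_p$.

The probabilities sum to at most $L\delta/\varepsilon\le1$.

**Lemma 1.** *Both operations run in polynomial time, and the following hold.*

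*(i) The proposal satisfies $F_L(A,x)+\mathbb E\sum_{p=r+1}^{\ell}w(b_p)\ge\mathrm{opt}_\ell-\mathrm{opt}_r-\eta$.*

*(ii) Given the proposal, a move that is not skipped yields a draft $(A',x')$ such that, for every $j$,*
$$\mathbb E\,F_j(A',x')\ge F_j(A,x)+\delta\sum_{p\in Q,\ p\le j}w(b_p)-L^2\delta^2 .$$

For one known $\ell$, applying $N$ moves to positions $1,\dots,\ell$ gives the usual bound of about $1-1/e$. However, all of the gain may occur at late positions, which leaves short prefixes with nothing.

## 5 Scheduling the Moves

We group the positions into blocks and give each block a quota for its gain. A suitably chosen *suffix* of the blocks can always be moved without any prefix falling behind its total quota. The difficulty is that we do not control which suffix this is, while every block must receive about $N$ moves. We resolve this by planning the schedule backwards.

### 5.1 Definition of States

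We will choose breakpoints $0=\ell_0<\ell_1<\ell_2<\cdots$ and targets $0=V_0<V_1<V_2<\cdots$. We set $\ell_i=0$ for $i<0$ and $\beta_i=V_i-V_{i-1}$. *Block* $i$ consists of positions $\ell_{i-1}+1,\dots,\ell_i$. The *window* of block $c$ is
$$W_c=\{\max(1,c-m+1),\dots,c\}.$$

**Definition 3.** A *state of level* $c\ge1$ is an integer sequence $z$ with $N\ge z_1\ge\dots\ge z_c\ge1$, with $z_i=0$ for $i>c$, and with $z_i=N$ for $i\le c-m$. The zero sequence is the state of level 0. We write $|z|=\sum_iz_i$.

The entry $z_i$ is the intended number of moves of block $i$. Each level has at most $N^m$ states. For a state $z$ of level $c$ and $t\in W_c$, let $z^t$ arise by subtracting 1 from $z_t,\dots,z_c$. This is a state of level at most $c$.

For every state $z$ of level $c\ge1$ we store a map $\tau_z\colon W_c\to W_c$ and one cycle $C_z$ of this map. A cycle exists because $W_c$ is finite, and a fixed point counts as a cycle. These tables define Algorithm 1.

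> **Algorithm 1: Sample$(z)$**
>
> 1. If $z=0$, return the empty draft. Otherwise let $c$ be the level of $z$.
> 2. Draw $t$ uniformly from $C_z$.
> 3. Obtain a draft from Sample$(z^t)$.
> 4. Apply Propose$(\ell_{c-m},\ell_c)$.
> 5. Apply Move to the positions in blocks $\tau_z(t),\dots,c$, and return the draft.

The returned draft is blank after position $\ell_c$. The recursion charges a move to blocks $t,\dots,c$, but performs it on blocks $\tau_z(t),\dots,c$. The two agree on average, because

$$t\text{ and }\tau_z(t)\text{ have the same distribution.}\tag{1}$$

### 5.2 Choosing the Suffix

Suppose that $\ell_1,\dots,\ell_c$, the targets $V_1,\dots,V_{c-1}$ and the tables of lower levels are known. We treat the states $z$ of level $c$ in order of increasing $|z|$.

For $t\in W_c$, consider Sample$(z^t)$ followed by Propose$(\ell_{c-m},\ell_c)$. Define
$$u(z,t)=\mathbb E\,F_L(A,x),\qquad g_i(z,t)=\mathbb E\sum_{p\in\text{block }i}w(b_p)\quad(i\in W_c).$$
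We estimate these numbers by simulation. Each run draws a fresh set $R$ and records $h(R)$ and the block sums of $h(b_p\mid R)$. We call the empirical means $\tilde u,\tilde g_i$ *accurate* if
$$|\tilde u-u|+\sum_{i\in W_c}|\tilde g_i-g_i|\le\eta .$$

The *quota* of block $i\le c$ is $q_i(z)=(1-\delta)^{z_i-1}\beta_i$. With empty sums equal to 0, we choose
$$\tau_z(t)\in\operatorname*{arg\,max}_{\tau\in W_c}\ \sum_{i=\tau}^{c-1}\big(\tilde g_i(z,t)-q_i(z)\big).\tag{2}$$
This rule does not involve $V_c$. We may therefore define $V_c$ once all tables of level $c$ are complete:
$$V_c=\min_{z\text{ of level }c,\ t\in W_c}\Big(\tilde u(z,t)+\sum_{i\in W_c}\tilde g_i(z,t)\Big).\tag{3}$$
In particular, the algorithm never needs to know $\mathrm{opt}_\ell$ for $\ell>1$.

### 5.3 Choosing the Blocks

We set $\ell_1=1$. For $c\ge2$ we try the candidates $\ell_c=\ell_{c-1}+1,\dots,L$ in turn, computing the tables of level $c$ and the target $V_c$ for each. We keep the first candidate with $V_c\ge(1+\varepsilon)V_{c-1}$. If there is none, we stop with $M=c-1$ blocks and put $\ell_{M+1}=L+1$.

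Finally we run Sample$(z^*)$ for the state $z^*=(N,\dots,N)$ of level $M$. We delete the blanks from the resulting list and extend it arbitrarily to a ranking of length $L$.

### 5.4 Performance Guarantees

The following lemmas hold for any fixed outcome of the table construction in which all estimates are accurate. Together they yield Theorem 1.

**Lemma 2.** *We have $V_1\ge1/2$. If $1\le c\le M$ and $\ell_c\le\ell<\ell_{c+1}$, then $\mathrm{opt}_\ell\le(1+4\varepsilon)V_c$.*

**Lemma 3.** *For every state $z$ of level at most $M$ and every $j\le M$, the draft returned by Sample$(z)$ satisfies*
$$\mathbb E\,F_{\ell_j}\ge\sum_{i\le j}\big(1-(1-\delta)^{z_i}\big)\beta_i-4\delta\eta|z| .$$

## 6 Limits of a Single Ranking

Table 1 shows that Theorem 1 has no uniform version for $k=1$. For larger $k$, a date can hedge by combining sentences that suit different values of $\ell$. One might hope that this replaces randomization. We show that it does not, for any fixed $k$.

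**Theorem 2.** *Fix $k\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm for ranked timelines has uniform guarantee $1-1/e-1/(1000k^2)$. For $k=1$, none has uniform guarantee $0.59$. Both statements hold for explicitly given weighted coverage objectives.*

The construction has one lead date that can report on any of many topics of decreasing weight. As $\ell$ grows, other dates take over these topics one by one, and each takeover requires solving a hard coverage problem. To reach $1-1/e$ throughout, the lead date would have to spread its summary over the topics more finely than $k$ sentences allow.

| Setting | Achievable | Not achievable unless $\mathrm{NP}=\mathrm{RP}$ |
|---|---|---|
| $\ell$ given | $1-1/e$ | $1-1/e+\varepsilon$ |
| All $\ell$, expected | $\mathbf{1-1/e-\varepsilon}$ | $1-1/e+\varepsilon$ |
| All $\ell$, uniform | $1/2$ | $\mathbf{1-1/e-1/(1000k^2)}$ |
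| All $\ell$, uniform, $k=1$ | $1/2$ | $\mathbf{0.59}$ |

*Table 2: Polynomial-time guarantees for fixed $k$ and $\varepsilon$. New bounds are in bold.*

## 7 Related Work

Martschat and Markert (2018) carry the submodular MDS model of Lin and Bilmes (2011) over to TLS. They derive their guarantee from the greedy bound for independence systems. The date-wise method of Gholipour Ghalandari and Ifrim (2020) ranks dates and summarizes the top $\ell$ separately. It is evaluated empirically.

Solutions that are good for every cardinality have been studied for additive objectives under the name *robustness* (Hassin and Rubinstein, 2002; Kakimura and Makino, 2013). Matuschke et al. (2018) show that randomization helps for matchings. For additive objectives over a matroid, the greedy ranking is exactly optimal, so the conflict in Table 1 does not arise. Bernstein et al. (2022) treat incremental maximization for broader classes of objectives, and Kawase et al. (2019) treat submodular objectives with an unknown knapsack capacity. Balkanski et al. (2026) maintain good solutions along a known stream, under a fixed cardinality bound and with limited changes. For ranking under a matroid constraint with a submodular objective, we know of no earlier guarantee above $1/2$.

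Several of our tools have precedents. Evaluating a base through its random subsets appears in Filmus and Ward (2014). Ganz Rozenman et al. (2026) combine a growing sampling probability with random single exchanges, for one fixed matroid constraint. Rule (2) uses the partial-sum argument of the cycle lemma (Dvoretzky and Motzkin, 1947). Our use of (1) resembles the use of stationary distributions for swap regret (Blum and Mansour, 2007). Kapralov et al. (2013) arrange copies of Feige's instances in stages to prove online hardness.

## 8 Conclusions

For a fixed daily length, the guarantee $1/(k+1)$ for submodular TLS can be raised to $1-1/e-\varepsilon$ in expectation without telling the system the number of dates. Unless $\mathrm{NP}=\mathrm{RP}$, the constant cannot be raised further and the expectation cannot be dropped.

These results concern worst-case objective values over all monotone submodular functions. Our algorithm is polynomial for fixed $k$ and $\varepsilon$, but it is not practical. A fast algorithm and the exact value of the best uniform guarantee remain open.

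---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

We need the following exchange property.

**Fact 2** (Brualdi, 1969). *For bases $B_1,B_2$ of a matroid there is a bijection $\pi\colon B_1\to B_2$, equal to the identity on $B_1\cap B_2$, such that $(B_1\setminus\{a\})\cup\{\pi(a)\}$ is a base for every $a\in B_1$.*

**Implementation.** A set $B$ as in step 2 of Propose exists because $|X|+\ell-r\le L$. The matroid greedy algorithm finds a best one.

For step 3, add the blanks in positions $r+1,\dots,\ell$ to the matroid as distinct free elements. Then contract $X$ and truncate to rank $\ell-r$. Both $\{a_{r+1},\dots,a_\ell\}$ and $B$ are bases of the resulting matroid. Since all later positions are blank, Fact 2 gives the required numbering. It can be found by bipartite matching.

**Part (i).** Let $O$ be independent with $|O|=\ell$ and $h(O)=\mathrm{opt}_\ell$. As $|X|\le r$, matroid augmentation gives a set $O'\subseteq O\setminus X$ of size $\ell-r$ with $X\cup O'$ independent. The set $O\setminus O'$ is independent of size $r$, so subadditivity gives $h(O')\ge\mathrm{opt}_\ell-\mathrm{opt}_r$. By submodularity and monotonicity,
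$$\sum_{b\in O'}w(b)\ge\mathbb E\,[h(R\cup O')-h(R)]\ge\mathrm{opt}_\ell-\mathrm{opt}_r-F_L(A,x).$$

Let $\Delta$ be the sum over $G$ of the absolute estimation errors. The samples lie in $[0,1]$, so each error has expectation at most $\eta/(2|G|)$. Hence $\mathbb E\Delta\le\eta/2$. By the choice of $B$,
$$\sum_{b\in B}w(b)\ge\sum_{b\in O'}w(b)-2\Delta .$$
Taking expectations proves (i).

**Part (ii).** Let $R'$ be the random set of the draft $(A,x')$, before the exchange. Let $R'_p$ be the part of $R'$ that comes from positions in $\{1,\dots,j\}\setminus\{p\}$. Put $D_p(b)=\mathbb E\,h(b\mid R'_p)$, with value 0 for a blank. All sums below range over $p\in Q$ with $p\le j$.

The function $F_j(A,\cdot)$ is multilinear, and its partial derivative in coordinate $p$ at $x'$ is $D_p(a_p)$. By submodularity, the partial derivatives do not increase as $x$ grows. Therefore
$$F_j(A,x')-F_j(A,x)\ge\delta\sum_pD_p(a_p).$$
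Replacing $a_p$ by $b_p$ changes $F_j$ by $x'_p(D_p(b_p)-D_p(a_p))$ if $p\le j$, and by 0 otherwise. This happens with probability $\delta/x'_p$, so
$$\mathbb E\,F_j(A',x')-F_j(A,x')=\delta\sum_p\big(D_p(b_p)-D_p(a_p)\big).$$
The total expected gain is thus at least $\delta\sum_pD_p(b_p)$.

We can couple $R$ and $R'$ so that they differ with probability at most $L\delta$. Hence
$$D_p(b_p)\ge\mathbb E\,h(b_p\mid R')\ge w(b_p)-L\delta .$$
Summing over at most $L$ positions proves (ii). ∎

### A.2 Proof of Lemma 2

Suppose a candidate breakpoint $\ell$ is tried at level $c$, and let $V$ be the value (3) computed for it. Lemma 1(i) and accuracy give
$$V\ge\mathrm{opt}_\ell-\mathrm{opt}_{\ell_{c-m}}-2\eta .\tag{4}$$
In particular $V_1\ge1-2\eta\ge1/2$. So $V_c\ge1/2$ and $\beta_c>0$ for $1\le c\le M$.

We prove the second claim by induction on $c$. If $\ell=\ell_c$, we apply (4) at level $c$. If $\ell_c<\ell<\ell_{c+1}$, then $\ell$ was rejected at level $c+1$, and we apply (4) at that level. In both cases
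$$\mathrm{opt}_\ell\le(1+\varepsilon)V_c+\mathrm{opt}_{\ell_{c+1-m}}+2\eta .$$
The middle term is 0 if $c+1-m\le0$. Otherwise, since $m\ge2$, the induction hypothesis bounds it by
$$2V_{c+1-m}\le2(1+\varepsilon)^{1-m}V_c\le2\varepsilon V_c .$$
Finally, $2\eta\le\varepsilon/2\le\varepsilon V_c$. ∎

### A.3 Proof of Lemma 3

**Skipped moves are rare.** We first bound the probability that the last move of Sample$(z)$ is skipped.

The recursion has at most $|z|\le LN$ steps. List them from the outermost call inwards. Let step $s$ have level $c_s$, drawn index $t_s$ and image $\tau_s$ of that index. For a block $i$ we have $z_i=\sum_s\mathbf 1[t_s\le i\le c_s]$. The number of moves attempted on this block is $n_i=\sum_s\mathbf 1[\tau_s\le i\le c_s]$.

By (1), the differences of corresponding terms are martingale differences, and they lie in $[-1,1]$. Hence $\mathbb E(n_i-z_i)^2\le LN$.

A move can be skipped only if $\varepsilon+\delta n_i>1$ for some $i$. This implies $n_i>(1+\varepsilon)N\ge z_i+\varepsilon N$. By Chebyshev's inequality and a union bound over at most $L$ blocks, the probability is at most $L^2/(\varepsilon^2N)$.

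**A recurrence for the slack.** Let $u_j(z)$ be the expectation of $F_{\ell_j}$ for the draft returned by Sample$(z)$. Define
$$T_j(z)=\sum_{i\le j}\big(1-(1-\delta)^{z_i}\big)\beta_i,\qquad\sigma_j(z)=u_j(z)-T_j(z).$$
We prove $\sigma_j(z)\ge-4\delta\eta|z|$ for all $j$, by induction on $|z|$. For $z=0$ both sides vanish.

Let $z$ have level $c\ge1$. For $j>c$ we have $\sigma_j(z)=\sigma_c(z)$, because the later blocks are blank and have $z_i=0$. So let $j\le c$. We abbreviate $\tau=\tau_z(t)$, $g_i=g_i(z,t)$ and $q_i=q_i(z)$, and write $\mathbb E_t$ for the average over $t\in C_z$.

We apply Lemma 1(ii) to the last move. A skipped move falls short of the bound in that lemma by at most $\delta L$. By the choice of $N$,
$$L^2\delta^2+\delta L\cdot\frac{L^2}{\varepsilon^2N}\le\delta\eta .$$
It follows that
$$u_j(z)\ge\mathbb E_t\Big[u_j(z^t)+\delta\sum_{i=\tau}^jg_i\Big]-\delta\eta .$$
For each $t$ we have $T_j(z)=T_j(z^t)+\delta\sum_{i=t}^jq_i$. The quotas do not depend on $t$, so averaging and using (1) gives
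$$T_j(z)=\mathbb E_t\Big[T_j(z^t)+\delta\sum_{i=\tau}^jq_i\Big].$$
Subtracting, we obtain
$$\sigma_j(z)\ge\mathbb E_t\Big[\sigma_j(z^t)+\delta\sum_{i=\tau}^j(g_i-q_i)\Big]-\delta\eta .\tag{5}$$

**The case $j<c$.** If $j<\tau$, the sum in (5) is empty. Otherwise $j+1\in W_c$, and comparing $\tau$ with $j+1$ in (2) gives $\sum_{i=\tau}^j(\tilde g_i-q_i)\ge0$. By accuracy, the sum in (5) is at least $-\eta$. Therefore
$$\sigma_j(z)\ge\mathbb E_t\,\sigma_j(z^t)-2\delta\eta .$$

**The case $j=c$.** Compare $\tau$ with the smallest element of $W_c$ in (2), and add the term for $i=c$ to both sides. This gives
$$\sum_{i=\tau}^c(\tilde g_i-q_i)\ge\sum_{i\in W_c}(\tilde g_i-q_i)\ge V_c-\tilde u(z,t)-\sum_{i\le c}q_i ,$$
where the last step uses (3) and $q_i\ge0$.

Next, $u(z,t)=u_c(z^t)=T_c(z^t)+\sigma_c(z^t)$. Since $z^t_i\le z_i$,
$$V_c-T_c(z^t)=\sum_{i\le c}(1-\delta)^{z^t_i}\beta_i\ge\sum_{i\le c}(1-\delta)q_i\ge\sum_{i\le c}q_i-\delta V_c .$$
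Both $\tilde u$ and $\sum_i\tilde g_i$ are at most $L$, so $\delta V_c\le2L\delta\le\eta$. Using accuracy once for $\tilde u$ and once for the $\tilde g_i$, we get
$$\sum_{i=\tau}^c(g_i-q_i)\ge-\sigma_c(z^t)-3\eta .$$
Now (5) yields
$$\sigma_c(z)\ge(1-\delta)\,\mathbb E_t\,\sigma_c(z^t)-4\delta\eta .$$

In both cases the claim follows from the induction hypothesis and $|z^t|\le|z|-1$. ∎

### A.4 Proof of Theorem 1

**Running time.** Each $\ell\le L$ is tried as a breakpoint once. So we compute estimates for at most $LmN^m$ pairs $(z,t)$ in total. One simulation uses at most $LN$ proposals and moves.

Conditional on the tables built so far, the recorded quantities are unbiased and lie in $[0,L]$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(L,1/\varepsilon)$ fresh runs per pair make all estimates accurate with probability at least $1-\varepsilon$. The stated running time follows from $N=O(L^4/\varepsilon^3)$ and $m=O(\varepsilon^{-1}\log(1/\varepsilon))$.

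**Value.** Fix tables for which all estimates are accurate, and let $\ell_c\le\ell<\ell_{c+1}$. We have
$$(1-\delta)^N\le e^{-1+2\varepsilon}\le1/e+2\varepsilon,\qquad4\delta\eta|z^*|\le4\eta L=\varepsilon .$$
Lemma 3, the bound $V_c\ge1/2$ and Lemma 2 give, for Sample$(z^*)$,
$$\mathbb E\,F_{\ell_c}\ge(1-1/e-2\varepsilon)V_c-\varepsilon\ge(1-1/e-4\varepsilon)V_c\ge(1-1/e-8\varepsilon)\,\mathrm{opt}_\ell .$$
The first $\ell$ entries of the output include all non-blank entries in the first $\ell_c$ positions of the draft. Their value is therefore at least $F_{\ell_c}$.

Inaccurate estimates cost at most another $\varepsilon\,\mathrm{opt}_\ell$ in expectation. Running the algorithm with $\varepsilon/10$ in place of $\varepsilon$ proves the theorem. Corollary 1 follows with Sections 2.2 and 3.1. ∎

### A.5 Proof of Theorem 2

Let $\gamma=1-1/e$. We will choose a constant number $H$ of topics, with weights $1=\omega_1>\dots>\omega_H>\omega_{H+1}=0$, and then a small constant $\zeta>0$.

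**Construction.** Take an instance of Fact 1. We may assume $K\ge k/\zeta$, since otherwise exhaustive search solves it in polynomial time. Put $K'=\lfloor K/k\rfloor$ and $J=\lceil2K'/\zeta\rceil$.

Let $\Omega_i$ consist of $J^i$ disjoint copies of the universe. The facts of topic $i$ are the pairs in $\{1,\dots,k\}\times\Omega_i$. They share the total weight $\omega_i$ equally, and different topics have disjoint facts. The objective is the total weight of the covered facts. There are two kinds of dates.

- The *lead date* has one sentence for each topic $i$ and each $r\le k$. This sentence covers $\{r\}\times\Omega_i$.
- Each copy of the universe has $K'$ dates of its own. Each such date has one sentence for every set $P$ of the set system. This sentence covers $\{1,\dots,k\}\times P$ in that copy.

The construction has polynomial size. For $0\le j\le H$ we define a budget and a reference value,
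$$B_j=1+K'\sum_{i=1}^jJ^i\le2K'J^j,\qquad Y_j=\omega_1+\dots+\omega_{j+1}.$$

**The yes case.** Among $K$ sets that cover the universe, some $kK'$ cover at least a fraction $kK'/K\ge1-\zeta$ of it. We place these sets on the dates of every copy in topics $1,\dots,j$. If $j<H$, we let the lead date cover topic $j+1$. This shows
$$\mathrm{opt}_{B_j}\ge(1-\zeta)Y_j .\tag{6}$$

**The no case.** Consider any ranked timeline. Let $k\lambda_i$ be the number of sentences on topic $i$ in its summary of the lead date, so that $\sum_i\lambda_i\le1$. Put $\Lambda_j=\sum_{i>j}\lambda_i\omega_i$.

The dates of one copy contribute at most $K$ sets. Hence the covered fraction of a topic $i\le j$ is at most
$$\lambda_i+(1-\lambda_i)(\gamma+\zeta)\le\gamma+\lambda_i/e+\zeta .$$
A date that belongs to a topic $i>j$ covers weight at most $J^{-j-1}$. So $B_j$ such dates cover weight at most $\zeta$. Adding up,
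$$f(S_{B_j})\le Z_j+(H+1)\zeta,\qquad\text{where }Z_j=\gamma\sum_{i\le j}\omega_i+\frac{\Lambda_0}{e}+\gamma\Lambda_j .\tag{7}$$

**Reduction.** Suppose that the weights and a constant $\rho_0$ satisfy
$$\min_{0\le j\le H}Z_j/Y_j\le\rho_0\quad\text{for every choice of at most $k$ lead sentences.}\tag{8}$$
Let $\rho>\rho_0$. Since $Y_j\ge1$, we can fix $\zeta$ so small that $\rho_0Y_j+(H+1)\zeta<\rho(1-\zeta)Y_j$ for all $j$.

Run an algorithm with uniform guarantee $\rho$. Accept if its output satisfies $f(S_{B_j})\ge\rho(1-\zeta)Y_j$ for all $j$. By (6), we accept a yes instance with probability at least $1/2$. By (7) and (8), we never accept a no instance. Thus $\mathrm{NP}=\mathrm{RP}$. It remains to establish (8).

**Weights for $k=1$.** Take $H=3$ and $(\omega_1,\omega_2,\omega_3)=(1,\,0.71,\,0.585)$.

- If the lead sentence is on topic 1, then $Z_1/Y_1=1/1.71<0.585$.
- If it is on topic 2, then $Z_2/Y_2=(\gamma+0.71)/2.295<0.585$.
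- Otherwise, $Z_0/Y_0=\Lambda_0\le0.585$.

So (8) holds with $\rho_0=0.585<0.59$.

**Weights for general $k$.** Take $H=32k$ and $\omega_i=1-(i-1)/H$. We claim that $Z_j<\gamma(Y_j-1/H)$ for some $j$. Assume the contrary. Dividing by $\gamma$, we obtain
$$\frac{\Lambda_0}{e-1}+\Lambda_j\ge\omega_{j+1}-\frac1H\qquad(0\le j\le H).\tag{9}$$
The case $j=0$ gives $\Lambda_0\ge\gamma(1-1/H)>0.6$.

For an upper bound on $\Lambda_0$, let $y_1\le\dots\le y_k$ be the topic weights of the chosen lead sentences, padded with zeros. Then $\Lambda_0=\frac1k\sum_ry_r$. If $y_r=\omega_j>0$, then $\Lambda_j\le\frac1k\sum_{s<r}y_s$ and $\omega_{j+1}=y_r-1/H$. So (9) implies
$$y_r\le a+\frac1k\sum_{s<r}y_s,\qquad\text{where }a=\frac{\Lambda_0}{e-1}+\frac2H .$$
This also holds if $y_r=0$. By induction, $y_r\le a(1+1/k)^{r-1}$. Writing $e_k=(1+1/k)^k$ and summing, we get $\Lambda_0\le a(e_k-1)$. Rearranging and using $e_k<e$ gives
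$$\Lambda_0\le\frac{2(e-1)^2}{H(e-e_k)} .$$
Now $1-\ln e_k\ge\frac1{2k}-\frac1{3k^2}\ge\frac1{6k}$ and $e_k\ge2$. Hence
$$e-e_k\ge e_k(1-\ln e_k)\ge\frac1{3k}.$$
With $(e-1)^2<3$ we conclude that $\Lambda_0\le18k/H=9/16<0.6$. This contradiction proves the claim.

Finally, $Y_j\le(H+1)/2$. For the index $j$ of the claim we therefore have
$$\frac{Z_j}{Y_j}<\gamma-\frac{2\gamma}{H(H+1)}\le\gamma-\frac1{900k^2}.$$
So (8) holds with $\rho_0=\gamma-1/(900k^2)$, which is smaller than $\gamma-1/(1000k^2)$. ∎
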